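# Turnpike Theorems and Smoothed Polynomial Time for Integer Knapsack Problems with a Fixed Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A turnpike theorem identifies items that can be loaded before a knapsack problem is solved. We show that, after a small random perturbation, such theorems solve the entire problem. Fix the number of constraints, let the weights be arbitrary non-negative integers, and allow exponentially large or unlimited supplies of the items. Multiply each value and each capacity by an independent uniform factor from $[1,1+\sigma]$, where $0<\sigma\le1$. The weights are not perturbed.

Each of our three theorems holds with probability at least $1-\delta$. The first says that the value-weighted distance from any feasible load to the optimum is at most $Q$ times its loss in value, where $Q$ is polynomial in the number of items, $1/\sigma$ and $1/\delta$. The second gives a certified loading rule that reaches the exact optimum in time polynomial in the input length, $1/\sigma$ and $1/\delta$. It also applies to covering problems. The third concerns a single constraint with unlimited supplies and needs only the values to be perturbed. With polynomially many arithmetic operations, it finds the exact turnpike threshold and a table that yields the optimal load for every capacity.

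**Keywords:**

Integer Programming, Multidimensional Knapsack Problem, Preprocessing, Smoothed Analysis, Turnpike Theorems

## 1. Introduction

In the *multidimensional knapsack problem*, each unit of an item has a value and consumes known amounts of $m$ resources. One seeks the most valuable integral load within the $m$ capacities. The case of one resource and unlimited supplies is the *unbounded knapsack problem*, which is already NP-hard.

*Turnpike theorems* reduce such problems by loading some items in advance. For $m=1$, the item with the highest value-to-weight ratio belongs to an optimal load once the capacity passes a threshold (Gilmore and Gomory, 1966). Huang and Morin (2008) gave three sharp estimates of this threshold and found that they remove nearly all of the capacity of random instances. They proposed an extension to the multidimensional problem. The exact threshold has been thought to cost about as much as solving the problem for every capacity below it (Becker and Buriol, 2019).

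For general $m$, the closest worst-case results bound the distance between fractional and integer optima (Gomory, 1965; Eisenbrand and Weismantel, 2020; Aliev *et al.*, 2026). These bounds grow with the weights and lead to pseudo-polynomial algorithms.

Polynomial bounds come from *smoothed analysis* (Spielman and Teng, 2004), in which an arbitrary instance is slightly perturbed. Beier and Vöcking (2004, 2006) obtained such bounds for the 0-1 knapsack problem and other binary programs. The closest result to ours is due to Röglin and Vöcking (2007), who proved that packing and covering programs with a fixed number of constraints have polynomial smoothed complexity. Their framework admits side constraints, which ours does not. However, the variables must have a polynomially bounded range, and the coefficients receive additive noise on the scale of the largest coefficient. Bounds on the number of Pareto-optimal solutions also grow polynomially with the range (Brunsch and Röglin, 2015).

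The range restriction excludes the situation that turnpike theorems address, in which an item may be loaded exponentially many times. Our goal is to remove it, while leaving the weights untouched and changing each value only by a small percentage of itself. Under such relative noise an instance can keep arbitrarily many scales. Loading the valuable items leaves a knapsack problem for the cheaper ones, and the capacities of that problem depend on all the random data. The main difficulty is to control all the scales without losing a factor at each one.

The paper is organized as follows. In section 2, we state the perturbation model and prove the first turnpike theorem. For fixed $m$, with high probability, every nearly optimal load is mostly contained in the optimal one, with a bound independent of the magnitudes of the data. In section 3, we turn this into a checkable loading rule and prove our main result: under the same assumptions, repeated use of the rule solves the problem in smoothed polynomial time. We also show that, unless NP $\subseteq$ BPP, neither the bound on $m$ nor the noise in the capacities can be dropped. In section 4, we return to one constraint, perturb only the values, and compute the exact threshold together with the solutions for all capacities. Section 5 discusses limitations and open questions.

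## 2. Preliminaries and the First Turnpike Theorem

Let $A=(a_{ij})$ be a non-negative integer $m\times n$ matrix with no zero row, and let $u$ be a non-negative integer vector of supplies. The problem is to

$$\text{maximize}\quad c\cdot x\qquad\text{subject to}\quad Ax\le b,\quad 0\le x\le u,\quad x\text{ integer}.$$

A *load* is an integer vector with $0\le x\le u$. It *fits* $b$ if $Ax\le b$. Let $f(b)$ be the optimal value, with $f(b)=-\infty$ if no load fits. Write $\alpha_i=\max_j a_{ij}$, and let $e_i$ denote a unit vector. The symbol $C_m$ stands for a constant depending only on $m$, not always the same one.

A density is *unimodal* if it is non-decreasing up to some point and non-increasing afterwards. Fix $\phi\ge1$ and arbitrary positive integers $\bar c_1,\dots,\bar c_n$. We assume that the values and capacities are mutually independent and satisfy the following conditions.

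**(V)** Each $c_j$ has a unimodal density that is supported in $[\bar c_j,2\bar c_j]$ and bounded by $\phi/\bar c_j$.

**(C)** Each $b_i$ is non-negative and has a unimodal density bounded by $\phi/\alpha_i$.

**Example 2.1:** Take positive integer vectors $\bar b,\bar c$ and $0<\sigma\le1$. Multiply each entry by an independent uniform factor from $[1,1+\sigma]$. An item with $a_{ij}>2\bar b_i$ for some $i$ never fits, so delete all such items and any resulting zero rows. Then (V) and (C) hold with $\phi=2/\sigma$. If $A$ has no zero column, unlimited supplies are represented by $u_j=2\max_i\bar b_i$. ■

We use the norm $\|z\|=\sum_j\bar c_j|z_j|$. Three lemmas precede the theorem. The first is a variant of the isolation lemma (Mulmuley *et al.*, 1987; Beier and Vöcking, 2006). It isolates a linear function of small range even when the individual variables have large ranges.

**Lemma 2.2** *Assume (V). Let $Y\subset\mathbb R^n$ be finite, and let $g$ satisfy $|g_j|\le\bar c_j$ for all $j$. Suppose that the numbers $g\cdot y$, $y\in Y$, lie in an interval of length $W>0$. Fix $t>0$ and $N\ge1$. With probability at least $1-n\phi/N$, every maximizer $x^*$ of $c\cdot y$ on $Y$ and every $x\in Y$ satisfy*

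$$|g\cdot(x-x^*)|\le\frac{c\cdot(x^*-x)}{t}+NtW .$$

**Proof.** Let $\Phi(c)=\max_{y\in Y}c\cdot y$ for $c\in\mathbb R^n$. The function $G(c)=\Phi(c+tg)-\Phi(c)$ takes its values in an interval of length $tW$. By convexity,

$$S=G(c)-G(c-tg)=\Phi(c+tg)-2\Phi(c)+\Phi(c-tg)\ge0 .$$

The superlevel sets of a unimodal density are intervals. Hence, if the density is bounded by $M$, a shift by $s$ changes the distribution by at most $M|s|$ in total variation. The distributions of $c$ and $c-tg$ are therefore within distance $n\phi t$, and so $\mathbb E S\le n\phi t^2W$. By Markov's inequality, $S\le Nt^2W$ with the stated probability.

Now bound one of $\Phi(c\pm tg)$ from below using $x$, and the other using $x^*$. This gives $S\ge t\,|g\cdot(x-x^*)|-c\cdot(x^*-x)$, and the lemma follows. ■

The second lemma says that if a large decrease in each capacity costs little, then a small increase in all of them is unlikely to gain much.

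**Lemma 2.3** *Fix $c$. Let $\beta_1,\dots,\beta_m$ be independent, with $\beta_i$ having a unimodal density bounded by $\phi/\alpha_i$. Fix $N\ge1$, $D>0$, $0\le w_i\le\alpha_i$ and $0<\tau_i\le1/(mN)$. With probability at least $1-12m\phi/N$, the following implication holds. If $f(\beta)$ is finite and $f(\beta-w_ie_i)\ge f(\beta)-D/\tau_i$ for all $i$, then*

$$f\Big(\beta+\sum_i\tau_iw_ie_i\Big)\le f(\beta)+mND .$$

**Proof.** Consider one index $i$ with $w=w_i>0$, and write $\tau=\tau_i$. Let $\psi:\mathbb R\to\mathbb R\cup\{-\infty\}$ be non-decreasing. Call $s$ *bad* if $\psi(s-w)$ is finite and

$$\psi(s)-\psi(s-w)\le 2D/\tau,\qquad \psi(s+\tau w)-\psi(s)>ND .$$

If $s'$ is bad, then

$$\int_{s'-w}^{s'-\tau w}\big[\psi(s+\tau w)-\psi(s)\big]\,ds\le\tau w\,\big[\psi(s')-\psi(s'-w)\big]\le 2wD .$$

Thus the bad points of $[s'-w,s']$ have measure at most $2w/N+\tau w\le3w/N$. The same bound holds in any interval of length $w$, as we see by letting $s'$ approach the supremum of the bad points in that interval.

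Partition the line into intervals of length $w$, and add up the suprema of the density of $\beta_i$ over them. The three intervals nearest the mode contribute at most $3\phi/w$. On any other interval, the supremum is at most the average over the next interval toward the mode. The sum is therefore at most $(1+3\phi)/w$, and $\beta_i$ is bad with probability at most $12\phi/N$.

Now put $\beta^i=\beta+\sum_{l\le i}\tau_lw_le_l$. For each $i$ with $w_i>0$, condition on the other coordinates of $\beta$, and let $\psi$ be $f$ on the line through $\beta^{i-1}$ in direction $e_i$. With the stated probability, no $\beta_i$ is bad for its function $\psi$.

On this event, and under the hypothesis of the implication, we show by induction that $f(\beta^i)\le f(\beta)+iND$. The step is trivial if $w_i=0$. Otherwise,

$$f(\beta^{i-1})-f(\beta^{i-1}-w_ie_i)\le(i-1)ND+D/\tau_i\le2D/\tau_i .$$

Since $\beta_i$ is not bad, $f(\beta^i)-f(\beta^{i-1})\le ND$. ■

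The third lemma excludes near-ties at one given scale $D$, without assuming anything about other scales. The idea is that a near-tie exposes an exchange of items that hardly affects the tight constraints. A large multiple of such an exchange gains more value than the cost of restoring feasibility.

**Lemma 2.4** *Assume (V) and (C). Fix $D>0$ and $N\ge8(n+m^2)$. With probability at least $1-C_mn^{2m+1}\phi/N$, there is no pair consisting of an optimal load $x^*$ and a load $x$ fitting $b$ such that*

$$D/2<\|x-x^*\|\le D\qquad\text{and}\qquad c\cdot(x^*-x)\le N^{-14}D .\qquad(2.1)$$

**Proof.** Put $R=N^3$. For a row $i$ and a positive number $d$ of the form $a_{ik}/\bar c_k$, define $g^{i,d}\in\mathbb R^n$ by

$$g^{i,d}_j=a_{ij}/d\ \text{ if } a_{ij}\le d\,\bar c_j,\qquad g^{i,d}_j=0\ \text{ otherwise}.$$

Then $0\le g^{i,d}_j\le\bar c_j$, and $g^{i,d}\cdot y\le b_i/d$ for every load $y$ fitting $b$. We define three events.

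*Event $E_1$.* Condition on $b$. We require the conclusion of Lemma 2.2, with $t=N^{-9}$ and $W=3RD$, for each of the following pairs $(g,Y)$:

- $g=\bar c_je_j$, and $Y$ consists of the loads fitting $b$ with $\bar c_jy_j\le3RD$;
- $g=\bar c_je_j$, and $Y$ consists of the loads fitting $b$ with $\bar c_j(u_j-y_j)\le3RD$;
- $g=g^{i,d}$, and $Y$ consists of the loads fitting $b$ with $g\cdot y\ge b_i/d-3RD$.

There are at most $(m+2)n$ pairs. On $E_1$, if $x^*$ and $x$ satisfy (2.1) and both lie in $Y$, then

$$|g\cdot(x-x^*)|\le N^{-5}D+3N^{-5}D\le N^{-4}D .\qquad(2.2)$$

*Event $E_2$.* Let $\mathcal G$ be a family containing at most one vector $g^{i,d}$ for each row. Let $J$ be a set of items with $1\le|J|\le m+1$. Among the vectors $p$ supported on $J$ with $\|p\|=1$, fix one that minimizes $\max_{g\in\mathcal G}|g\cdot p|$, an empty maximum being $0$. Call it $p(\mathcal G,J)$. These vectors are not random, and there are at most $(n+1)^{2m+1}$ of them.

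We require $|c\cdot p|\ge1/N$ for all of these vectors. Each has a coordinate with $\bar c_j|p_j|\ge1/(m+1)$, so each requirement fails with probability at most $2(m+1)\phi/N$.

*Event $E_3$.* Condition on $c$. We require the implication of Lemma 2.3, with $\beta=b$ and with $2D$ in place of $D$, for all choices of the following kind. In each row $i$, either $(w_i,\tau_i)=(0,1/(mN))$, or $(w_i,\tau_i)=(a_{ik},D/\bar c_k)$ for an item $k$ with $\bar c_k\ge mND$. There are at most $(n+1)^m$ choices.

By a union bound, all three events hold with the stated probability. Assume that they hold and that $x^*,x$ satisfy (2.1). Put $z=x-x^*$ and

$$H=\{j:\bar c_jx^*_j\ge D\},\qquad d_i=\max_{j\in H}a_{ij}/\bar c_j .$$

Call item $j$ *free* if

$$\bar c_j\le D,\qquad \bar c_jx_j^*\ge2RD,\qquad \bar c_j(u_j-x_j^*)\ge2RD .$$

Free items belong to $H$. If $d_i>0$, write $g^i=g^{i,d_i}$, and note that $(Ay)_i=d_i\,g^i\cdot y$ for every $y$ supported on $H$. Call row $i$ *tight* if $d_i>0$ and $g^i\cdot x^*\ge b_i/d_i-RD$.

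*Step 1: Finding an exchange.* Suppose that $j$ is not free. If $\bar c_j>D$, then $z_j=0$, because $z$ is integral and $\|z\|\le D$. Otherwise $x^*$ and $x$ both lie in one of the first two sets of $E_1$. In either case, $\bar c_j|z_j|\le N^{-4}D$.

If row $i$ is tight, then $|g^i\cdot z|\le\|z\|\le D$ places both loads in the third set. Hence $|g^i\cdot z|\le N^{-4}D$ by (2.2).

Let $z'$ be the restriction of $z$ to the free items. Then $\|z'\|\ge D/2-nN^{-4}D\ge D/4$, and every tight row satisfies

$$|g^i\cdot z'|\le(n+1)N^{-4}D\le\|z'\|/R .$$

Let $\mathcal G=\{g^i: i\text{ tight}\}$. If there are at most $m+1$ free items, let $J$ be the set of all of them. Otherwise let $J$ consist of any $m+1$ free items, so that some non-zero vector supported on $J$ is orthogonal to all of $\mathcal G$. In both cases, by $E_2$, one of the two vectors $p=\pm p(\mathcal G,J)$ satisfies

$$\|p\|=1,\qquad c\cdot p\ge1/N,\qquad|g^i\cdot p|\le1/R\ \text{ for every tight row } i.\qquad(2.3)$$

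*Step 2: Making the exchange.* Set $y_j=\lfloor x_j^*+RDp_j\rfloor$ for $j\in H$, and $y_j=0$ otherwise. For $j\in J$ we have $y_j\le u_j$ and $\bar c_jy_j\ge2RD-RD-D\ge D$. Thus $y$ is a load, and $\bar c_jy_j\ge D$ for all $j\in H$.

Dropping an item outside $H$ costs at most $2D$, and so does rounding an item of $J$. Therefore

$$c\cdot y\ge f(b)+(N^2-2n)D .\qquad(2.4)$$

If $d_i=0$, then $(Ay)_i=0$. If $d_i>0$, then

$$g^i\cdot y\le g^i\cdot x^*+RD\,g^i\cdot p\le b_i/d_i+D .$$

The last inequality follows from (2.3) for a tight row, and from $|g^i\cdot p|\le1$ for any other row. Consequently $(Ay)_i\le b_i+Dd_i$ in every row.

*Step 3: Paying for the excess.* For each row with $d_i>0$, choose $k(i)\in H$ attaining the maximum that defines $d_i$. Let $I$ be the set of these rows for which $\bar c_{k(i)}\ge mND$.

For each distinct item $k=k(i)$ with $i\notin I$, remove $\lceil D/\bar c_k\rceil$ units of $k$ from $y$. This is possible because $\bar c_ky_k\ge D$. It frees at least $Dd_i$ in row $i$ and costs at most $2(D+\bar c_k)\le4mND$. The resulting load fits $b'=b+\sum_{i\in I}Dd_ie_i$. By (2.4),

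$$f(b')\ge f(b)+(N^2-2n-4m^2N)D .$$

For $i\in I$, put $w_i=a_{i,k(i)}$ and $\tau_i=D/\bar c_{k(i)}$, so that $\tau_iw_i=Dd_i$. Put $w_i=0$ in the other rows. Removing one unit of $k(i)$ from $x^*$ shows that

$$f(b-w_ie_i)\ge f(b)-2\bar c_{k(i)}=f(b)-2D/\tau_i\qquad(i\in I).$$

Hence $E_3$ gives $f(b')\le f(b)+2mND$. We obtain $N^2\le2n+4m^2N+2mN$, which contradicts $N\ge8(n+m^2)$. ■

**Theorem 2.5** *Assume (V) and (C). Let $0<\delta<1$ and $Q=(C_mn^{2m+2}\phi/\delta)^{16}$, for a suitable constant $C_m$. With probability at least $1-\delta$, the optimal load $x^*$ is unique, and every load $x$ fitting $b$ satisfies*

$$\sum_{j=1}^n c_j\,|x_j-x_j^*|\le Q\,\big(f(b)-c\cdot x\big).\qquad(2.5)$$

*In particular, if $x$ is within $\varepsilon$ of the optimal value, then it is optimal to load at least $x_j-Q\varepsilon/c_j$ units of every item $j$.*

**Proof.** Apply Lemma 2.4 at all scales $D=2^s\bar c_k$, where $k$ is an item and $s$ is an integer with $1\le2^s\le4N^{16}$. There are $O(n\log N)$ such scales. The total failure probability is at most $C_mn^{2m+2}\phi N^{-15/16}$. Choose $N=(C_mn^{2m+2}\phi/\delta)^{16/15}$, with $C_m$ large enough that $N\ge8(n+m^2)$, and assume that no failure occurs.

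Let $x^*$ be optimal. Suppose that a load $x$ fits $b$ and that $z=x-x^*$ satisfies $\|z\|>N^{15}c\cdot(x^*-x)$. Let $k$ maximize $\bar c_k$ among the items with $z_k\ne0$.

If $\|z\|\le N^{16}\bar c_k$, put $x'=x$. Otherwise put $\lambda=N^{16}\bar c_k/\|z\|<1$ and $x'=\lfloor x^*+\lambda z\rfloor$. This load fits $b$, because $A\ge0$. Only coordinates in the support of $z$ are rounded, so in the second case

$$\big|\,\|x'-x^*\|-N^{16}\bar c_k\big|\le n\bar c_k,\qquad c\cdot(x^*-x')\le(N+2n)\bar c_k .$$

In both cases,

$$\bar c_k\le\|x'-x^*\|\le2N^{16}\bar c_k,\qquad c\cdot(x^*-x')\le N^{-14}\|x'-x^*\| .$$

Thus (2.1) holds at one of our scales, a contradiction.

Hence $\|x-x^*\|\le N^{15}c\cdot(x^*-x)$ for every load $x$ fitting $b$. This implies uniqueness. Since $c_j\le2\bar c_j$, it also gives (2.5) with $Q=2N^{15}$. ■

A statement of the classical turnpike form follows.

**Corollary 2.6** *Suppose that (2.5) holds. Let $\xi$ be an optimal vertex of the linear relaxation, and let $c^\circ$ be the largest value of an item that is fractional in $\xi$ (zero if there is none). Then it is optimal to load at least $\lfloor\xi_j\rfloor-mQc^\circ/c_j$ units of every item $j$.*

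**Proof.** At most $m$ coordinates of $\xi$ are fractional, so $\lfloor\xi\rfloor$ is within $mc^\circ$ of the optimal value. ■

**Remark 2.7:** Inequality (2.5) says more than the corollary, because it also separates loads that differ only in items of exponentially smaller value. It implies that $x^*$ stays optimal when the values are multiplied by any factors in $[1-1/Q,\,1+1/Q]$. This is stability of the kind studied by Bilu and Linial (2012). ■

**Example 2.8:** The theorem has no analogue for arbitrary feasible sets. Take the points $(t,M^2-t^2)$, $t=0,\dots,M$, with $M\ge4$ and $\bar c=(M,1)$. For every $c$ allowed by (V), the optimal $t$ is an integer nearest to $c_1/(2c_2)$. Decreasing it by one loses at most $4$ in value but moves a distance of at least $M$. So for general feasible sets, $Q$ must grow with the range of the variables. ■

## 3. The Second Turnpike Theorem

Theorem 2.5 does not yet give an algorithm. We cannot directly check whether (2.5) holds. Moreover, for $m\ge2$ there is no fully polynomial approximation scheme to supply a nearly optimal load, unless P = NP (Magazine and Chern, 1984). We deal with both points by approximating the problem at slightly smaller and slightly larger capacities.

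Let $L\ge n$ be an integer such that $2^L$ bounds the entries of $A$, $u$ and $\bar c$, all possible capacities, and $2\bar c\cdot u$. The algorithm reads binary digits of $b$ and $c$ as needed, and time is measured in bit operations.

Let $\gamma\le1/2$ be a power of two. Round each $c_j$ down to a multiple $\tilde c_j$ of $\gamma/2$. Since $c_j\ge1$, we have $(1-\gamma/2)c\le\tilde c\le c$.

For capacities $r\ge0$ and supplies $U\le u$, let $F(r,U)$ be the optimal value. Let $w_i(r)$ be the largest entry of row $i$ that does not exceed $r_i$, or zero if there is none.

The next lemma uses standard rounding and dynamic programming. Related approximations with relaxed capacities appear in Brinkop *et al.* (2026) and Bringmann *et al.* (2026).

**Lemma 3.1** *Let $0\le r\le b$. From $\tilde c$, $\lfloor r\rfloor$ and $U$, one can compute in time $L^{O(1)}(m/\gamma)^{O(m)}$ a load $x=\mathrm{APP}(r,U)$ such that*

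$$x\le U,\qquad Ax\le r+\gamma w(r),\qquad c\cdot x\ge(1-\gamma)F(r,U).$$

**Proof.** Replacing $r$ by $\lfloor r\rfloor$ changes neither $F$ nor $w=w(r)$. Let $\tilde F$ be the optimal value for $\tilde c$. It suffices to achieve $\tilde c\cdot x\ge(1-\gamma/2)\tilde F$.

Delete the items that have $U_j=0$ or do not fit $r$. If none remain, return $0$. Otherwise let $Z$ be the value of the linear relaxation. A vertex has at most $m$ fractional coordinates, so $\tilde F\le Z\le(m+1)\tilde F$.

Put $M=2m(m+1)/\gamma$, and call an item *large* if $\tilde c_j>Z/M$. A load fitting $r$ has at most $M$ large units. In each row with $w_i>0$, round the weights of the large items down to multiples of $\gamma w_i/M$. In the other rows, all remaining weights are zero.

Dynamic programming finds the most valuable selection of large items for each number of units up to $M$ and each rounded weight vector $s$. There are at most $(M+1)(M^2/\gamma+1)^m$ such states. For each state with $s\le r$, solve the linear relaxation for the other items with capacities $r-s$, and round an optimal vertex down. Return the best combined load.

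The rounding of weights hides at most $\gamma w_i$ in row $i$. For the state of an optimal load, the loss in value is at most $mZ/M\le\gamma\tilde F/2$. ■

**Procedure $T(\gamma)$.** Start with the empty load $\ell=0$. Perform the following round at most $1/\gamma$ times, and give up if there is still no output.

1. Put $r=b-A\ell$, $U=u-\ell$ and $w=w(r)$. If no item with $U_j\ge1$ fits $r$, output $\ell$ and stop.
2. Compute $x=\mathrm{APP}(r-\gamma w,U)$. If $x=0$, give up. Otherwise choose $k$ maximizing $\tilde c_kx_k$, and put $q=\lceil x_k/2\rceil$.
3. Compute $y=\mathrm{APP}(r,U')$, where $U'$ is $U$ with $U_k$ replaced by $q-1$.
4. If $\tilde c\cdot y<(1-\gamma)^2\,\tilde c\cdot x$, add $q$ units of item $k$ to $\ell$. Otherwise give up.

Note that $r-\gamma w\ge0$, and that $x$ fits $r$ because $w(r-\gamma w)\le w$. The procedure needs only $O(\log(1/\gamma))$ fractional digits of each value and capacity.

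The full algorithm runs $T(1/2),T(1/4),\dots$ until one of them produces an output. It does not need to know $\phi$ or $\delta$. Raising the precision until a certificate appears follows Beier and Vöcking (2006).

**Theorem 3.2** *(i) Let the capacities be any non-negative numbers and the values any numbers at least $1$. Whenever the test in step 4 succeeds, every optimal load of the remaining problem contains at least $q$ units of item $k$. Hence any output of the algorithm is optimal.*

*(ii) Assume (V) and (C), and let $0<\delta<1$. With probability at least $1-\delta$, the algorithm stops within time $C_m(n^mL\phi/\delta)^{O(m)}$. For fixed $m$, this is polynomial in $L$, $\phi$ and $1/\delta$.*

**Proof.** (i) If the test succeeds, then

$$F(r,U')\le\frac{c\cdot y}{1-\gamma}\le\frac{\tilde c\cdot y}{(1-\gamma)^2}<\tilde c\cdot x\le F(r,U).$$

This proves the first assertion. By induction, every optimal load of the original problem is at least $\ell$ in each coordinate. At the time of output nothing can be added to $\ell$, so $\ell$ is optimal.

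(ii) Let $\mathcal W$ be the set of vectors $w$ with $w_i\in\{0,a_{i1},\dots,a_{in}\}$ for all $i$. Then $|\mathcal W|\le(n+1)^m$. Let $Q$ be given by Theorem 2.5 for failure probability $\delta/(2|\mathcal W|)$, and put

$$N=24m\phi(L+1)|\mathcal W|/\delta,\qquad K=8mN .$$

Let $\gamma$ be the largest power of two not exceeding $1/(16nQ(K+4))$. With probability at least $1-\delta$, both of the following hold for every $w\in\mathcal W$:

(a) The conclusion of Theorem 2.5 holds for the capacities $b+\gamma w$.

(b) The implication of Lemma 2.3 holds for $\beta=b-\gamma w$, with $w/2$ in place of $w$, with all $\tau_i=4\gamma$, and with $D=4\gamma2^t$ for each $t=0,\dots,L$.

Here we use that a fixed shift preserves unimodality and the density bounds. We show that $T(\gamma)$ produces an output whenever (a) and (b) hold.

Let $x^*$ be the optimal load for $b$. At the start of a round, let $V=f(b)-c\cdot\ell=F(r,U)$. We maintain the invariant

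$$c_j(x_j^*-\ell_j+1)>\frac{V}{8n}\qquad\text{whenever }\ell_j>0 .\qquad(3.1)$$

It holds initially. Consider a round that does not stop in step 1. Then $1\le V\le2^L$, so we can choose $t\in\{0,\dots,L\}$ with $V\le2^t<2V$.

Since $w\le r$, the load $\ell$ fits $b-w$. With $\beta=b-\gamma w$, the value $f(\beta)$ is therefore finite, and

$$f(\beta-\tfrac12w_ie_i)\ge f(b-w)\ge f(b)-V\ge f(\beta)-2^t\qquad\text{for all }i .$$

By (b),

$$f(b+\gamma w)-f(b-\gamma w)\le K\gamma V .\qquad(3.2)$$

Call a load *good* if it fits $b+\gamma w$ and has value at least $f(b-\gamma w)-4\gamma V$. By (a), (3.2) and the triangle inequality, any two good loads $x',x''$ satisfy

$$\sum_jc_j|x'_j-x''_j|\le2Q(K+4)\gamma V\le\frac V{8n}.\qquad(3.3)$$

Let $x^-$ be optimal for $b-\gamma w$. Both $x^*$ and $x^-$ are good. If $x_j^-\le\ell_j-1$ for some $j$, then (3.1) contradicts (3.3). Thus $x^-\ge\ell$, and $x^--\ell$ is feasible for the problem approximated in step 2. It follows that

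$$c\cdot(\ell+x)\ge f(b-\gamma w)-\gamma V .\qquad(3.4)$$

So $\ell+x$ is good. By (3.2) and (3.4), $c\cdot x\ge V-(K+1)\gamma V$, and in particular $x\ne0$. The choices of $k$ and $q$ give

$$c_kx_k\ge\frac{(1-\gamma)\,c\cdot x}{n}\ge\frac V{2n},\qquad c_k(x_k-q+1)>\frac V{4n}.\qquad(3.5)$$

Suppose that the test in step 4 fails. Then $c\cdot y\ge(1-\gamma)^3c\cdot x\ge c\cdot x-3\gamma V$. Since $\ell+y$ fits $b+\gamma w$, inequality (3.4) shows that $\ell+y$ is good. But $y_k\le q-1$, so (3.5) contradicts (3.3) for the loads $\ell+x$ and $\ell+y$. The test therefore succeeds.

Applying (3.3) to $x^*$ and $\ell+x$, we get

$$c_k\big(x_k^*-(\ell_k+q)+1\big)\ge c_k(x_k-q+1)-\frac V{8n}>\frac V{8n}.$$

Since $V$ only decreases, the invariant (3.1) is preserved.

The round reduces $V$ by $c_kq\ge V/(4n)$. Hence the procedure produces an output within $4nL+2\le1/\gamma$ rounds. Finally, $1/\gamma\le C_m(n^mL\phi/\delta)^{O(1)}$. Lemma 3.1 now gives the stated bound on the total time of all runs up to $T(\gamma)$. ■

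For fixed $m$, part (ii) is polynomial smoothed complexity in the sense of Beier and Vöcking (2006).

**Corollary 3.3** *Fix $m$. Let $A$ be any non-negative integer matrix with $m$ rows and no zero row or column. Perturb given vectors $\bar b$ and $\bar c$ as in Example 2.1. Then each of the problems*

$$\max\{c\cdot x: Ax\le b,\ x\in\mathbb Z^n_{\ge0}\},\qquad\min\{c\cdot x: Ax\ge b,\ x\in\mathbb Z^n_{\ge0}\}$$

*has an exact algorithm whose running time, with probability at least $1-\delta$, is polynomial in $1/\sigma$, $1/\delta$ and the binary length of $(A,\bar b,\bar c)$.*

**Proof.** The first problem is covered by Example 2.1 and Theorem 3.2.

In the second, replace $a_{ij}$ by $\min\{a_{ij},2\bar b_i\}$. This preserves the feasible integer points. An optimal solution satisfies $x_j\le u_j=2\max_i\bar b_i$. The substitution $x'=u-x$ gives a knapsack problem with capacities $Au-b\ge0$, and these satisfy (C) with $\phi=2/\sigma$. ■

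Familiar reductions show that two of our assumptions are needed.

**Proposition 3.4** *Unless NP $\subseteq$ BPP, no exact algorithm runs in time polynomial in $m$, $L$, $\phi$ and $1/\delta$ with probability at least $1-\delta$ in either of the following settings:*

*(i) $m=2$, (V) holds, and the capacities are not perturbed;*

*(ii) (V) and (C) hold, and $m$ is part of the input.*

**Proof.** Take all $u_j=1$, and let each $c_j$ be uniform on $[1,1+1/n]$, so that $\phi=n$. An optimal load then has the largest possible number of items.

For (i), it is NP-complete to decide whether some $k$ of the positive integers $s_1,\dots,s_n$ add up to $S$. Take $M>S+\max_js_j$, weights $(M+s_j,\,M-s_j)$ and capacities $(kM+S,\,kM-S)$. At most $k$ items fit, and $k$ items fit exactly when their numbers add up to $S$.

For (ii), take a graph and impose $x_j+x_k\le b_{jk}$ for each edge $jk$, with $b_{jk}$ uniform on $[1,2)$. An optimal load is a maximum independent set. ■

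## 4. The Third Turnpike Theorem

We now take one constraint, positive integer weights $a_j\le a_{\max}$ and unlimited supplies. Only (V) is assumed. The capacity is an arbitrary non-negative integer, and it may be chosen after the values are known.

Almost surely, different loads have different values, and the ratios $v_j=c_j/a_j$ are distinct. Relabel the items so that $v_1>\dots>v_n$, and put $v_{n+1}=0$. Let $F_j(b)$ be the optimal value using items $j,\dots,n$, and let $k_j(b)$ be the number of units of item $j$ in that optimum. Set $F_{n+1}(b)=0$ for $b\ge0$, and $F_j(b)=-\infty$ for $b<0$ and every $j$.

The *exact threshold* $h^*$ is the least integer such that, for every integer $b\ge h^*$, some optimal load contains item 1.

Theorem 2.2 of Huang and Morin (2008), applied to items $j,\dots,n$, states that it is optimal to load item $j$ whenever

$$b\ge q_ja_j,\qquad\text{where } q_j=\left\lfloor\frac{v_j}{v_j-v_{j+1}}\right\rfloor .$$

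For these capacities, $k_j(b)=k_j(b-a_j)+1$. Let $B_j$ be the least power of two with $B_j\ge q_ja_j$. A *turnpike table* lists, for each $j$, a partition of $\{0,\dots,B_j-1\}$ into intervals on which $k_j$ is constant, together with those constants.

One division and one binary search in the table give $k_j(b)$ for any $b$. Doing this for $j=1,\dots,n$, each time with the remaining capacity, yields the optimal load. The table also gives $h^*=1+\max\{b:k_1(b)=0\}$.

**Theorem 4.1** *Assume (V), let the weights be arbitrary positive integers, and let $0<\delta<1$. There is an algorithm that, with probability at least $1-\delta$, constructs a turnpike table with*

$$O\big(n^8\phi^4\delta^{-4}\log(2n\phi a_{\max}/\delta)\big)$$

*intervals, using a number of arithmetic operations and comparisons polynomial in $n$, $\phi$, $1/\delta$ and $\log a_{\max}$. The table determines $h^*$ and the optimal load for every capacity.*

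**Proof.** We construct the lists for $j=n,\dots,1$. The lists already built allow us to evaluate $F_{j+1}$, and hence the non-decreasing functions

$$P_k(b)=kc_j+F_{j+1}(b-ka_j),\qquad0\le k<2q_j .$$

For $b<B_j$, the number $k_j(b)$ is the index that maximizes $P_k(b)$.

Start with the interval $\{0,\dots,B_j-1\}$. Given an interval $\{s,\dots,t\}$, compute $k=k_j(s)$. If $P_k(s)\ge P_{k'}(t)$ for all $k'\ne k$, then $k_j=k$ throughout the interval, and we record it. This always happens when $s=t$. Otherwise we split the interval in half and continue with both halves. A split interval has indices $k\ne k'$ such that $P_k(s)$ is finite and

$$P_{k'}(s)\le P_k(s)<P_{k'}(t).\qquad(4.1)$$

To bound the number of splits, return to the original labels, under which the values are independent. Put $N=\lceil4n^2\phi/\delta\rceil$. For $i\ne j$ and given $c_j$, the event $0\le v_i-v_j<v_i/N$ confines $c_i$ to an interval of length $2\bar c_i/N$. With probability at least $1-\delta/2$, none of these events occurs. In that case every item has $q_i\le N$ and $B_i<2Na_i$.

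Next we count occurrences of (4.1), without conditioning on that event. Fix an item $i$ and all values except $c_i$. The set $S$ of items with ratio below $v_i$ is an initial segment of the other items in increasing order of ratio. So there are at most $n$ candidates for $S$, and we need only those in which all ratios are at most $2\bar c_i/a_i$. For each such candidate, the knapsack function $F_S$ does not depend on $c_i$ and satisfies

$$0\le F_S(b)\le4N\bar c_i\qquad(0\le b\le2Na_i).$$

Fix $S$, and write $P_k(b)=kc_i+F_S(b-ka_i)$. Fix distinct $k,k'<2N$, and consider the dyadic intervals of one given length inside $[0,2Na_i)$. Those with $t<k'a_i$ cannot satisfy (4.1), and at most one has $s<k'a_i\le t$. For any other interval, (4.1) confines $c_i$ to an interval of length at most

$$F_S(t-k'a_i)-F_S(s-k'a_i).$$

By monotonicity, these lengths add up to at most $4N\bar c_i$. The expected number of intervals satisfying (4.1) is therefore at most $1+4N\phi\le5N\phi$.

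Summing over $i$, $S$, $k$, $k'$ and the interval length gives an expectation of at most $20n^2N^3\phi\log_2(2Na_{\max})$. With probability at least $1-\delta/2$, the count is at most $2/\delta$ times this bound.

When all $q_i\le N$, every split is included in the count. The table has $n$ more intervals than there are splits, which gives the size bound. Each interval examined needs $O(N)$ evaluations, and each evaluation needs at most $n$ divisions and binary searches. ■

**Example 4.2:** The table can be exponentially smaller than the list of Pareto-optimal loads. Let $a_j=2^{n-j}$ and $\bar c_j=16^{n-j}$. For every $c$ allowed by (V), we have $v_{j+1}/v_j\le1/4$, so all $q_j=1$. Below $h^*=2^{n-1}$, the optimal load is the binary expansion of $b$. Thus there are $2^{n-1}$ Pareto-optimal loads before the turnpike begins, whereas the table has $n$ intervals. ■

Without the perturbation, finding the exact threshold includes the Frobenius problem.

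**Proposition 4.3** *Computing $h^*$ for arbitrary integer data is NP-hard under Turing reductions.*

**Proof.** Let $a_1,\dots,a_n\ge2$ have greatest common divisor $1$. Let $\Gamma$ be the largest integer that is not a non-negative integer combination of them. It is classical that $\Gamma<a_1a_{\max}$, and computing $\Gamma$ is NP-hard under Turing reductions (Ramírez-Alfonsín, 1996).

Put $M=a_{\max}+1$, $c_1=Ma_1+1$, and $c_j=Ma_j$ for $j\ge2$. If $b>\Gamma+a_1$, then some load of weight exactly $b$ contains item 1. Its value exceeds $Mb$, so it beats every load without item 1.

If $b=\Gamma+a_1$, then a feasible load containing item 1 has weight at most $b-1$. Its value is at most $M(b-1)+b/a_1<Mb$. Since $b>\Gamma$, some other load has value $Mb$. Therefore $h^*=\Gamma+a_1+1$. ■

## 5. Discussion

For a fixed number of constraints, small independent perturbations of the values and capacities make the integer knapsack problem exactly solvable in polynomial time with high probability. This holds for every non-negative integer weight matrix and for supplies of any size. The algorithm consists entirely of certified turnpike steps. For one constraint and unlimited supplies, perturbing the values alone suffices, with high probability, to obtain the exact threshold and the solutions for all capacities in polynomially many arithmetic operations.

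The exponents in our bounds are large, and we have not tried to optimize them. We report no computational experiments and make no claim about practical speed. Our bounds hold with probability $1-\delta$ and do not imply polynomial expected time.

Three questions remain. The first is whether polynomial expected time is attainable under (V) and (C). The second is how the constant $Q$ of Theorem 2.5 must depend on $m$, since Proposition 3.4 restricts only the algorithm. The third is whether Theorem 4.1 has a multidimensional analogue, in which one perturbation makes all capacity vectors easy at once. By Proposition 3.4, perturbing the values alone cannot achieve this unless NP $\subseteq$ BPP, but perturbing the weights as well might.
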